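# SHARP TOLERANCES IN THE LAGRANGE MULTIPLIER METHOD FOR A SEMICOERCIVE CONTACT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified Lagrange multiplier method with a fixed parameter for a semicoercive contact problem with a flat contact side and one rigid translation. Step $s$ is performed with $H^1$ error at most $\tau_s$, where $\tau_s$ is nonincreasing. If a saddle point exists, all runs converge to it in norm if and only if $\tau_s=o(s^{-1/2})$. For a three-dimensional body and no proximal term, the stresses converge in all runs if and only if $\tau_s=o((\log s)^{-1/2})$.

*2020 Mathematics Subject Classification.* 65K15, 49M29, 74M15, 90C25.

*Key words and phrases.* Lagrange multiplier method, semicoercive contact problem, nonsummable errors.

## Introduction

Each step of a duality method for a contact problem requires a minimization that can be carried out only approximately. Namm and Woo [9, Theorem 8] (see also [14]) give norm convergence of the proximally regularized method to a saddle point, provided that one exists, the tolerances are summable, and the exact minimizers stay bounded in $H^2$.

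Summability is inherited from the proximal point algorithm [10, 11]. For general monotone operators it cannot be relaxed, as the zero operator shows, and even exact steps give only weak convergence [2]. For contact problems the standard theory likewise gives weak convergence of the multipliers [5, 13]. The norm convergence results of [6] need a Robinson-type constraint qualification, which fails here because the sensitivity functional is not finite on all of $L_2$ [9]. Nonsummable errors have been handled by relative error tests [1] and by Tikhonov regularization [7].

We ask which tolerances the unchanged method really needs. We keep the setting of [9], with a flat contact side, one rigid translation and bounded measurable coefficients, and we allow two or three dimensions. For a fixed method parameter and nonincreasing tolerances $\tau_s$ we prove the following.

- If a saddle point exists, then all runs converge to it in norm exactly when $\tau_s=o(s^{-1/2})$, and all runs have bounded multipliers exactly when $\tau_s=O(s^{-1/2})$. No $H^2$ regularity is assumed, and the proximal term may be present or absent (Theorem 6).
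- Without the proximal term, the stresses converge whenever $\tau_s=o((\log s)^{-1/2})$, even if there is no saddle point. In three dimensions this condition is also necessary (Theorems 7 and 8).

Necessity is proved for each individual problem, and not only for a specially constructed example.

## 1. The contact problem and the inexact method

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Its boundary consists, up to a null set, of disjoint open parts $\Gamma_O$, $\Gamma_K$, $\Gamma_P$. The contact side $\Gamma_K$ is a nonempty open subset of the hyperplane $x_d=0$, and the outer normal $n$ is constant on it. Write $v_n=v\cdot n$ and
$$W=\{v\in[H^1(\Omega)]^d:\ v_n=0\text{ on }\Gamma_O\},\qquad K=\{v\in W:\ v_n\le0\text{ on }\Gamma_K\},$$
$$a(u,v)=\int_\Omega c_{ijpm}\varepsilon_{pm}(u)\varepsilon_{ij}(v)\,d\Omega,\qquad L(v)=\int_\Omega F\cdot v\,d\Omega+\int_{\Gamma_P}T\cdot v\,d\Gamma .$$
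Here $\varepsilon_{ij}$ is the strain tensor, and the loads $F$, $T$ are square integrable. The tensor $c_{ijpm}\in L_\infty(\Omega)$ has the usual symmetries and is uniformly positive definite on symmetric matrices. The contact problem is
$$J(v)=\tfrac12a(v,v)-L(v)\to\min,\qquad v\in K.\tag{1}$$

Throughout the paper we assume:

**(A)** The rigid displacements in $W$ are the multiples of a constant vector $\rho$ with $\rho_n=1$ on $\Gamma_K$, and $P=L(\rho)>0$.

For the trapezoid of [9], this is the solvability condition used there. A three-dimensional example is a prism sliding along two nonparallel lateral faces and pressed against a support at one end.

We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the scalar product and norm of $L_2(\Gamma_K)$, by $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ those of $L_2(\Omega)$, and by $\|\cdot\|_1$ the norm of $H^1(\Omega)$. We put $|v|_a=a(v,v)^{1/2}$. Convergence in $|\cdot|_a$ is equivalent to convergence of the stresses in $L_2(\Omega)$. Positive constants $C,c$ depend only on the problem and on the parameters $r,\kappa$ below.

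Let $t(v)$ be the mean value of $v_n$ on $\Gamma_K$. By Korn's inequality [4],
$$v=v^\circ+t(v)\rho,\qquad\|v^\circ\|_1\le C|v|_a\qquad(v\in W).\tag{2}$$
Since $t(v)\le0$ on $K$ and $P>0$, problem (1) has a unique solution $u$.

Let $H^{1/2}$ be the space of traces on $\Gamma_K$ of scalar functions $\varphi\in H^1(\Omega)$, with the quotient norm $\|\cdot\|_{1/2}$. It is dense in $L_2(\Gamma_K)$. For each such $\varphi$ we have $\varphi\rho\in W$ and $(\varphi\rho)_n=\varphi$ on $\Gamma_K$. Write $g^\pm=\max\{\pm g,0\}$. Truncation does not increase the $H^1$ norm, so
$$\|g^+\|_{1/2}\le\|g\|_{1/2},\qquad \|v_n\|_{1/2}\le\|v\|_1.\tag{3}$$
Extending $\varphi$ to $\mathbb R^d$ and taking the Fourier transform of its trace on $x_d=0$ gives
$$\int_X|g(x+h)-g(x)|^2\,d\Gamma\le C|h|\,\|g\|_{1/2}^2\qquad\text{if }X,\ X+h\subset\Gamma_K.\tag{4}$$

Fix $r>0$. The modified Lagrangian functional is
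$$M(v,l)=J(v)+\frac1{2r}\left(\|(l+rv_n)^+\|^2-\|l\|^2\right),\qquad v\in W,\ l\in L_2(\Gamma_K).$$
It is convex in $v$ and concave in $l$. Its saddle points are the pairs $(u,l^*)$ with
$$a(u,v)+\langle l^*,v_n\rangle=L(v)\quad(v\in W),\qquad l^*\ge0,\quad u_n\le0,\quad l^*u_n=0.\tag{5}$$
Thus a saddle point exists exactly when the contact pressure of the solution belongs to $L_2(\Gamma_K)$. It is then unique, and $\langle l^*,1\rangle=P$.

**Definition 1.** Fix $\kappa\ge0$, an initial point $(u^0,l^0)\in W\times L_2(\Gamma_K)$ and tolerances $\tau_s\ge0$. A *run* is any sequence $(u^s,l^s)$ obtained as follows for $s=1,2,\dots$

(j) Let $\bar u^s$ minimize $M(v,l^{s-1})+\frac\kappa2\|v-u^{s-1}\|_0^2$ over $W$, and take any $u^s\in W$ with $\|u^s-\bar u^s\|_1\le\tau_s$.

(jj) Put $l^s=(l^{s-1}+ru^s_n)^+$.

The cases $\kappa=0$ and $\kappa=1$ correspond to the two algorithms of [9]. We use the notation
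$$\delta^s=u^s-\bar u^s,\qquad\bar l^s=(l^{s-1}+r\bar u_n^s)^+,\qquad\nu^s=(l^{s-1}+ru_n^s)^-.$$
Then
$$l^s=l^{s-1}+ru_n^s+\nu^s,\qquad|l^s-\bar l^s|\le r|\delta_n^s|,\tag{6}$$
$$a(\bar u^s,v)+\langle\bar l^s,v_n\rangle+\kappa(\bar u^s-u^{s-1},v)_0=L(v)\qquad(v\in W).\tag{7}$$

The minimizer in (j) exists. Indeed, by (2) and Jensen's inequality the functional is coercive: it grows at least linearly as $t(v)\to-\infty$ and quadratically as $t(v)\to+\infty$. It is clearly unique if $\kappa>0$. If $\kappa=0$, two minimizers differ by a multiple of $\rho$, and the equation $\langle\bar l^s,1\rangle=P>0$ forces this multiple to vanish.

In all upper estimates below, $\tau_s$ may be replaced by $\|\delta^s\|_1$.

## 2. Convergence to the saddle point

Put $\|(v,l)\|_\kappa^2=\|l\|^2+r\kappa\|v\|_0^2$. The second assertion of the next theorem is the usual nonexpansiveness of a proximal step [10, 11].

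**Theorem 1.** *For every run and every $y\in L_2(\Gamma_K)$,*
$$\|l^s-y\|^2+\|\bar l^s-l^{s-1}\|^2+2\langle y,\nu^s\rangle\le\|l^{s-1}-y\|^2+2r\langle\bar l^s-y,u_n^s\rangle+r^2\|\delta_n^s\|^2.\tag{8}$$
*If exact steps take $(v,l)$ to $(\bar v,\bar l)$ and $(v',l')$ to $(\bar v',\bar l')$, then*
$$\|(\bar v-\bar v',\bar l-\bar l')\|_\kappa^2+2r|\bar v-\bar v'|_a^2\le\|(v-v',l-l')\|_\kappa^2.\tag{9}$$

*Proof.* The derivative of $\xi\mapsto(\xi^+)^2$ has Lipschitz constant 2. Hence
$$\|l^s\|^2\le\|\bar l^s\|^2+2r\langle\bar l^s,\delta_n^s\rangle+r^2\|\delta_n^s\|^2.$$
Since $\|\bar l^s\|^2=\langle\bar l^s,l^{s-1}+r\bar u_n^s\rangle$, we also have
$$\|\bar l^s\|^2=\|l^{s-1}\|^2-\|\bar l^s-l^{s-1}\|^2+2r\langle\bar l^s,\bar u_n^s\rangle.$$
Combining these relations with $\langle y,l^s\rangle=\langle y,l^{s-1}+ru_n^s+\nu^s\rangle$ gives (8).

For (9), start from $\|\bar l-\bar l'\|^2\le\langle\bar l-\bar l',\,l-l'+r(\bar v-\bar v')_n\rangle$. Substituting the difference of the two equations (7), tested with $\bar v-\bar v'$, gives
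$$\|(\bar v-\bar v',\bar l-\bar l')\|_\kappa^2+r|\bar v-\bar v'|_a^2\le\langle\bar l-\bar l',l-l'\rangle+r\kappa(\bar v-\bar v',v-v')_0 .$$
Young's inequality completes the proof. □

For the rest of this section we assume that the saddle point $(u,l^*)$ exists. Put
$$z^s=u^s-u,\qquad\bar z^s=\bar u^s-u,\qquad e^s=l^s-l^*,\qquad\bar e^s=\bar l^s-l^*,$$
$$E_s=\|(z^s,e^s)\|_\kappa^2,\qquad D_s=\|(\bar u^s-u^{s-1},\bar l^s-l^{s-1})\|_\kappa^2+2r|\bar z^s|_a^2+2\langle l^*,\nu^s\rangle .$$

**Theorem 2.** *Every run satisfies*
$$E_s+D_s\le E_{s-1}+2r\langle\bar e^s,\delta_n^s\rangle+2r\kappa(\bar z^s,\delta^s)_0+\|(\delta^s,r\delta_n^s)\|_\kappa^2,\tag{10}$$
$$|\langle e^s,g\rangle|+|\langle\bar e^s,g\rangle|\le C(\sqrt{D_s}+\tau_s)\|g\|_{1/2}\qquad(g\in H^{1/2}),\tag{11}$$
$$\|z^s\|_1+\|\bar z^s\|_1\le C(\sqrt{D_s}+D_s+\tau_s).\tag{12}$$
*There is $c_0>0$ such that*
$$E_s+\tfrac12D_s\le E_{s-1}+C\tau_s^2\qquad\text{whenever }\tau_s\le c_0.\tag{13}$$

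*Proof.* Subtracting (5) from (7), we get
$$\langle\bar e^s,v_n\rangle=-a(\bar z^s,v)-\kappa(\bar u^s-u^{s-1},v)_0.\tag{14}$$
The choice $v=\varphi\rho$, together with (6), proves (11).

Take $y=l^*$ in (8). Here $u_n^s=u_n+\bar z_n^s+\delta_n^s$ and $\langle\bar e^s,u_n\rangle=\langle\bar l^s,u_n\rangle\le0$. By (14),
$$2\langle\bar e^s,\bar z_n^s\rangle=-2|\bar z^s|_a^2-\kappa\left(\|\bar z^s\|_0^2-\|z^{s-1}\|_0^2+\|\bar u^s-u^{s-1}\|_0^2\right).$$
Expanding $\|z^s\|_0^2=\|\bar z^s+\delta^s\|_0^2$, we obtain (10).

By (2), $\|(z^s)^\circ\|_1\le C(\sqrt{D_s}+\tau_s)$. The rigid component is controlled by (5) and (6):
$$rP\,t(z^s)+r\langle l^*,(z^s)^\circ_n\rangle=r\langle l^*,u_n^s\rangle=\langle l^*,l^s-l^{s-1}\rangle-\langle l^*,\nu^s\rangle .$$
The right side is at most $C(\sqrt{D_s}+D_s+\tau_s)$ in absolute value. This proves (12).

Finally, by (11) and (12), the last three terms of (10) are bounded by $C\tau_s(\sqrt{D_s}+D_s+\tau_s)$. This gives (13). □

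Inequality (13) alone cannot handle tolerances that are not square summable. We also need a bound for the error $e^s$ in terms of the dissipation $D_s$, and here we use the pointwise form of the constraint. The update (jj) is Lindley's recursion [8] at each point, so it preserves order and is nonexpansive pointwise.

**Theorem 3.** *For every $\eta>0$ there is a number $B=B(\eta,l^0,l^*)$ such that every run satisfies*
$$\|e^s\|^2\le\eta^2+C(\sqrt{D_s}+\tau_s)\Big(B+\sum_{k=1}^s\|z^k\|_1\Big),\qquad s\ge1.\tag{15}$$

*Proof.* Define $p^0=l^0$ and $p^s=(p^{s-1}+rz_n^s)^+$. Since $z_n^s=u_n^s-u_n\ge u_n^s$, we have $p^s\ge l^s$, with equality where $u_n=0$. Where $u_n<0$ we have $l^*=0$, and so $e^s=l^s\ge0$. Therefore $e^s(p^s-l^s)\ge0$ almost everywhere, and
$$\|e^s\|^2\le\langle e^s,p^s-l^*\rangle.$$

Choose $b^0,y\in H^{1/2}$ with $\|b^0-l^0\|+\|y-l^*\|\le\eta$, and put $b^s=(b^{s-1}+rz_n^s)^+$. Then $|b^s-p^s|\le|b^0-l^0|$ pointwise, and by (3)
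$$\|b^s\|_{1/2}\le\|b^0\|_{1/2}+r\sum_{k=1}^s\|z^k\|_1.$$
It follows that $\|e^s\|^2\le\eta\|e^s\|+\langle e^s,b^s-y\rangle$, whence $\|e^s\|^2\le\eta^2+2\langle e^s,b^s-y\rangle$. Now apply (11). □

The next theorem does not require the tolerances to be monotone.

**Theorem 4.** *Let $\tau_s\to0$ and*
$$\Sigma=\limsup_{N\to\infty}\sum_{N<s\le2N}\tau_s^2<\infty .$$
*Then in every run $u^s\to u$ in $[H^1(\Omega)]^d$, $l^s\to l^*$ weakly in $L_2(\Gamma_K)$, and*
$$\limsup_{s\to\infty}\|l^s-l^*\|^2\le C\Sigma.$$

*Proof.* For $j\ge0$ let $I_j=\{s:2^j<s\le2^{j+1}\}$, and put
$$\mathcal E_j=E_{2^j},\qquad\Sigma_j=\sum_{s\in I_j}\tau_s^2,\qquad Q_j=\sum_{s\in I_j}(D_s+\tau_s^2),\qquad H_j=\sum_{i=0}^j2^{-(j-i)/2}Q_i .$$
For large $j$, inequality (13) gives
$$\mathcal E_{j+1}+\tfrac12Q_j\le\mathcal E_j+C\Sigma_j.\tag{16}$$
The numbers $\Sigma_j$ are bounded, so $Q_0+\dots+Q_j=O(j)$.

Choose $s\in I_j$ with $D_s+\tau_s^2\le2^{-j}Q_j$. The right side is $O(j2^{-j})$, so (12) shows that $\|z^s\|_1=o(1)$ for these indices. By (12) and the Cauchy–Schwarz inequality,
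$$\sum_{k=1}^s\|z^k\|_1\le C\sum_{i=0}^j2^{i/2}Q_i^{1/2}+O(j).$$
Inserting this into (15), we find
$$E_s\le\eta^2+o(1)+C\sum_{i=0}^j2^{-(j-i)/2}Q_j^{1/2}Q_i^{1/2}\le\eta^2+o(1)+CH_j .$$
By (13), $\mathcal E_{j+1}\le E_s+C\Sigma_j$, and $\Sigma_j\le H_j$. Since $\eta$ is arbitrary and $C$ does not depend on it,
$$\mathcal E_{j+1}\le CH_j+o(1).\tag{17}$$

Let $V_j=\mathcal E_{j+1}+2^{-3/2}H_j$. Since $Q_j=H_j-2^{-1/2}H_{j-1}$, inequality (16) reads
$$V_j+(2^{-1}-2^{-3/2})H_j\le V_{j-1}+C\Sigma_j .$$
By (17), $V_j\le CH_j+o(1)$. Hence
$$(1+c)V_j\le V_{j-1}+C\Sigma_j+o(1),$$
and so $\limsup V_j\le C\Sigma$. On $I_j$ we have $E_s\le\mathcal E_j+C\Sigma_j$. Thus $\limsup E_s\le C\Sigma$.

It remains to show that $D_s\to0$. Put $\omega_s=\|(u^s-u^{s-1},l^s-l^{s-1})\|_\kappa$. By (6) and (9),
$$\omega_s\le\sqrt{D_s}+C\tau_s,\qquad\omega_{s+1}\le\omega_s+C(\tau_s+\tau_{s+1}).$$
Since $E_s$ is bounded, (13) provides a number $C'$ with the following property: for each fixed $m$ and all large $s$, some $k\in(s-m,s]$ has $D_k\le C'/m$. Therefore $\limsup\omega_s\le(C'/m)^{1/2}$ for every $m$, that is, $\omega_s\to0$.

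Consequently $E_{s-1}-E_s\to0$, and (13) yields $D_s\to0$. Now (12) gives $u^s\to u$. The sequence $e^s$ is bounded, so (11) and the density of $H^{1/2}$ give its weak convergence to zero. □

We turn to the converse. In $N$ steps the method does not remove oscillations much finer than $1/N$, so errors of this kind accumulate in the multiplier.

**Theorem 5.** *Let $\tau_s$ be nonincreasing and $\lambda=\limsup\sqrt s\,\tau_s\in(0,\infty]$. Then some run satisfies*
$$\limsup_{s\to\infty}\|l^s-l^*\|\ge c\min\{\lambda,\sqrt\lambda\}.$$

*Proof.* We first prove the following claim. There is a constant $C_0$ such that, for every $R>0$ and every $N\ge N_0(R)$, if $E_N\le R^2$, then errors with
$$\|\delta^s\|_1\le C_0R(1+R)N^{-1/2},\qquad N<s\le2N,\tag{18}$$
can be chosen so that $\|e^s\|>R$ for some $s\in(N,2N]$.

Fix $\alpha>0$ for which $A=\{l^*\ge\alpha\}$ has positive measure. Let $\Lambda\ge1$ be a constant to be chosen; the constants $C$ below do not depend on $\Lambda$ or $R$. Put $\beta=\Lambda R$, and let $m$ be the integer with $\beta^2+2\le m<\beta^2+3$. Let $\psi$ be the 1-periodic function equal to $(1-2m|\xi|)^+$ for $|\xi|\le\frac12$. Define
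$$\varphi(x)=\beta\sqrt m\,\psi(Nx_1)(1-mN|x_d|)^+,\qquad g=\varphi|_{\Gamma_K},\qquad\delta^s=\frac{\varphi\rho}{rN}.$$
The support of $\varphi$ in $\Omega$ has measure at most $C/(m^2N)$, and that of $g$ has measure at most $C/m$. Hence
$$\|g\|\le C\beta,\qquad\|\varphi\|_0\le C\beta N^{-1/2},\qquad\|\varphi\|_1\le C\beta\sqrt{mN}.$$
So (18) holds with $C_0=C\Lambda^2$.

Suppose that $\|e^s\|\le R$ for $N\le s\le2N$. For large $N$, inequality (13) bounds $E_s$ on this interval independently of $N$. Also $\|\bar e^s\|\le R+\|g\|/N$. Summing (10), we obtain for large $N$
$$S:=\sum_{N<s\le2N}D_s\le R^2+2R\|g\|+O(N^{-1/2})\le C\Lambda R^2.\tag{19}$$

Put $\Delta=l^{2N}-l^N$, $U=r\sum\bar z_n^s$ and $\nu=\sum\nu^s$, with sums over $N<s\le2N$. Since $u_n=0$ on $A$, formula (6) gives
$$\Delta=U+g+\nu\quad\text{on }A.\tag{20}$$
Here $\|\Delta\|\le2R$, $\nu\ge0$ and $\int_A\nu\,d\Gamma\le S/(2\alpha)$. By (2) and (3), $U$ differs by a constant from a function whose $H^{1/2}$ norm is at most $C\sum|\bar z^s|_a\le C\sqrt{NS}$.

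Let $h_j$ be the shift by $j/(mN)$ in the direction $x_1$, and let
$$X=\{x:\ \psi(Nx_1)\ge\tfrac12,\ \ x+h_j\in A\text{ for }j=0,\dots,m-1\}.$$
Continuity of translations in $L_1$ and the Riemann–Lebesgue lemma show that $\operatorname{mes}X\to\operatorname{mes}A/(2m)$ as $N\to\infty$. The sets $X+h_j$ are pairwise disjoint, and $g=0$ on them for $1\le j\le m-1$. So we can choose $j\ge1$ with
$$\int_{X+h_j}\nu\,d\Gamma\le\frac S{\alpha m}.$$
For $x\in X$, identity (20) gives
$$\tfrac12\beta\sqrt m\le\Delta(x)-\Delta(x+h_j)+U(x+h_j)-U(x)+\nu(x+h_j).$$
Average over $X$, and use (4) with $|h_j|\le1/N$ and the bound $\operatorname{mes}X\ge c/m$. This gives
$$\beta\le C\left(R+\sqrt S+S/\sqrt m\right).$$
By (19) and $\sqrt m\ge\Lambda R$, we arrive at $\Lambda\le C(1+\sqrt\Lambda)$. This is false for a sufficiently large constant $\Lambda$, and the claim is proved.

Now let $2C_0R(1+R)<\lambda$. Since $\tau_s$ is nonincreasing, there are arbitrarily large $N$ for which (18) implies $\|\delta^s\|_1\le\tau_s$. From any point of a run, exact steps make $E_s$ tend to zero by Theorem 4. We therefore alternate sufficiently long intervals of exact steps with intervals $(N,2N]$ given by the claim. If $\lambda<\infty$, we take $R=c\min\{\lambda,\sqrt\lambda\}$ each time. If $\lambda=\infty$, we take $R=1,2,\dots$ in turn. □

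**Theorem 6.** *Suppose that the saddle point exists and that $\tau_s$ is nonincreasing. Fix any $r>0$, $\kappa\ge0$ and initial point.*

1. *All runs converge to $(u,l^*)$ in the norm of $[H^1(\Omega)]^d\times L_2(\Gamma_K)$ if and only if $\tau_s=o(s^{-1/2})$.*
2. *The multipliers are bounded in $L_2(\Gamma_K)$ in all runs if and only if $\tau_s=O(s^{-1/2})$. In this case $u^s\to u$ in norm and $l^s\to l^*$ weakly.*

*Proof.* We have $\Sigma\le\lambda^2\log2$. Apply Theorems 4 and 5. □

**Remark.** The tolerances $\tau_s=(s\log(s+1))^{-1/2}$ are not even square summable, yet they guarantee norm convergence. For $\tau_s=s^{-1/2}$, every problem with a saddle point has a run whose multipliers converge weakly but not in norm.

## 3. Convergence of the stresses

In this section $\kappa=0$, and we do not assume that a saddle point exists. Let
$$\mathcal A=\{y\in L_2(\Gamma_K):\ y\ge0,\ \langle y,1\rangle=P\}.$$
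For $y\in\mathcal A$, the functional $J(v)+\langle y,v_n\rangle$ has a minimizer $v_y\in W$, unique up to a multiple of $\rho$. The duality gap at $y$ is
$$f(y)=J(u)-J(v_y)-\langle y,(v_y)_n\rangle=\tfrac12|v_y-u|_a^2-\langle y,u_n\rangle\ge\tfrac12|v_y-u|_a^2.\tag{21}$$

We have $\inf_{\mathcal A}f=0$. Indeed, let $v^R$ minimize $J(v)+\frac R2\|v_n^+\|^2$ for $R\ge1$. Then $y^R=R(v^R_n)^+$ belongs to $\mathcal A$, and $f(y^R)\le J(u)-J(v^R)$. The family $v^R$ is bounded, and its weak limit points as $R\to\infty$ lie in $K$. Hence $\liminf J(v^R)\ge J(u)$.

By (7), $\bar l^s\in\mathcal A$, and $\bar u^s$ is a corresponding minimizer. Put $f_s=f(\bar l^s)$. The following proof uses the averaging argument of Shamir and Zhang [12].

**Theorem 7.** *Let $\kappa=0$ and $d\in\{2,3\}$. Every run satisfies*
$$\limsup_{s\to\infty}|u^s-u|_a\le C\limsup_{s\to\infty}\tau_s\sqrt{\log s}.$$

*Proof.* Let $y\in\mathcal A$. Expanding the quadratic functional $J(v)+\langle y,v_n\rangle$ about $v_y$ and using (7), we get
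$$\langle\bar l^s-y,u_n^s\rangle=f(y)-f_s-\tfrac12|\bar u^s-v_y|_a^2-a(\bar u^s-v_y,\delta^s)\le f(y)-f_s+\tfrac12|\delta^s|_a^2.$$
Thus (8) implies
$$\|l^s-y\|^2+2r(f_s-f(y))\le\|l^{s-1}-y\|^2+C\tau_s^2.\tag{22}$$

Fix $N$, and let $A_j$ be the mean of $f_j,\dots,f_N$. Sum (22) over $j<s\le N$ with $y=\bar l^j$, and note that $\|l^j-\bar l^j\|\le C\tau_j$. This gives
$$A_{j+1}-A_j=\frac{\sum_{s=j+1}^N(f_s-f_j)}{(N-j)(N-j+1)}\le\frac{C\sum_{s=j}^N\tau_s^2}{(N-j)(N-j+1)}.$$
Add these inequalities for $1\le j<N$, and estimate $A_1$ by (22) with an arbitrary $y\in\mathcal A$. We obtain
$$f_N\le f(y)+\frac{\|l^0-y\|^2}{2rN}+C\sum_{s=1}^N\frac{\tau_s^2}{N-s+1}.$$
We may assume that $\tau_s\to0$. Then the terms with $s\le N/2$ contribute $o(1)$ to the last sum, and the others contribute at most $(1+\log N)\max_{s>N/2}\tau_s^2$. The assertion follows from (21) and $\inf f=0$. □

For stochastic gradient descent, a similar logarithm is known to be necessary on specially constructed functions [3]. Here it is necessary for every three-dimensional problem of the form (1) satisfying (A).

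**Theorem 8.** *Let $\kappa=0$ and $d=3$. Let $\tau_s$ be nonincreasing and $\mu=\limsup\tau_s\sqrt{\log s}\in(0,\infty]$. Then some run satisfies*
$$\limsup_{s\to\infty}|u^s-u|_a\ge c\mu.$$
*Consequently, for nonincreasing tolerances, the stresses converge in all runs if and only if $\tau_s=o((\log s)^{-1/2})$.*

*Proof.* Let $0<\epsilon<\mu$. There are arbitrarily large $N$ such that $\tau_s\ge\epsilon/\sqrt{\log N}$ for all $s\le N$. It suffices to show that, for large such $N$, any given finite part of a run can be continued so that $|u^N-u|_a\ge c\epsilon$. The theorem then follows by repeating the construction with $\epsilon\uparrow\mu$.

Let $\mathcal Q$ be the set of powers of two in $[N^{3/4},N/2]$, so that $\#\mathcal Q\ge c\log N$. Fix a closed disc $B_0\subset\Gamma_K$, and let $\theta\in(0,1)$ be a small constant to be chosen. For $q\in\mathcal Q$ put $h=\theta/q$ and
$$\varphi_q(x)=h^{-1/2}(1-|x-x_q|/h)^+,\qquad g_q=\varphi_q|_{\Gamma_K},$$
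where the centre $x_q\in B_0$ will be selected below. For large $N$, direct calculation gives
$$\|\varphi_q\|_1\le C,\qquad\|g_q\|^2=\frac{\pi h}6,\qquad\|g_q\|_{L_1}\le Ch^{3/2},\qquad\|g_q\|_{L_{4/3}}\le Ch.\tag{23}$$
Put $\tau=c_1\epsilon/\sqrt{\log N}$, where the constant $c_1$ is such that $c_1\|\varphi_q\rho\|_1\le1$. We take
$$\delta^s=\tau\varphi_q\rho\qquad\text{for }N-q<s\le N-q/2,\quad q\in\mathcal Q,$$
and perform all other new steps exactly. In particular, step $N$ is exact.

Whatever the centres are, (22) with a fixed $y$ gives, for large $N$,
$$\max_{s\le N}\|l^s\|^2+\sum_{s\le N}(1+f_s)\le CN.\tag{24}$$

Fix $q\in\mathcal Q$. In the rest of the proof, sums over $s$ run through $N-q<s\le N$. Let $(\hat u^s,\hat l^s)$ be the continuation from step $N-q$ by exact steps. It does not depend on $x_q$, and it also satisfies (24). By (6), $l^N\ge r\sum u_n^s$. We split
$$\sum u_n^s=\sum\delta_n^s+\sum t(\bar u^s)+\sum(\hat u^s)_n^\circ+\sum(\bar u^s-\hat u^s)_n^\circ\tag{25}$$
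and estimate the scalar product of each term with $g_q$.

*First term.* All $\delta_n^s$ are nonnegative, so its contribution is at least $\frac q2\tau\|g_q\|^2=\frac\pi{12}\theta\tau$.

*Second term.* By (7), (2) and (21),
$$\langle\bar l^s,u_n^s\rangle=L(u^s)-a(\bar u^s,u^s)\le P\,t(\bar u^s)+C(1+f_s).$$
Summing (8) with $y=0$ and using (24), we get $\sum t(\bar u^s)\ge-CN$. The contribution is at least $-CNh^{3/2}$.

*Third term.* By (2), (21) and (24), its norm in $L_1(\Gamma_K)$ is at most $CN$. Averaging over the centres in $B_0$, we can select $x_q$ so that its contribution is at least $-CNh^{3/2}$. The centres are selected in order of decreasing $q$.

*Fourth term.* By (23) and geometric summation,
$$\Theta:=r\sum\|\delta_n^s\|\le C\tau\sqrt{\theta q}.$$
Put $\alpha_s=\|l^s-\hat l^s\|$ and $\bar\alpha_s=\|\bar l^s-\hat l^s\|$. Then $\alpha_{N-q}=0$, and by (9) and (6)
$$\bar\alpha_s^2+2r|\bar u^s-\hat u^s|_a^2\le\alpha_{s-1}^2,\qquad\alpha_s\le\bar\alpha_s+r\|\delta_n^s\|.$$
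Hence $\alpha_s,\bar\alpha_s\le\Theta$ and
$$2r\sum|\bar u^s-\hat u^s|_a^2\le\sum(\alpha_s^2-\bar\alpha_s^2)\le2\Theta^2.$$
In three dimensions the trace operator maps $H^1(\Omega)$ into $L_4(\Gamma_K)$. So, by (2) and (23), the contribution is at most $Ch\sqrt q\,\Theta\le C\theta^{3/2}\tau$ in absolute value.

Now fix $\theta$ so small that the fourth contribution is at most half of $\frac\pi{12}\theta\tau$. Since $Nh^{3/2}\le N^{-1/8}=o(\tau)$, formula (25) yields, for large $N$,
$$\langle l^N,g_q\rangle\ge c\tau\qquad\text{for all }q\in\mathcal Q.\tag{26}$$

Put $\Phi=(\#\mathcal Q)^{-1/2}\sum_{q\in\mathcal Q}\varphi_q$. For $q\le q'$, the scalar product of $\varphi_q$ and $\varphi_{q'}$ in $H^1(\Omega)$ is at most $C(q/q')^{3/2}$ in absolute value. Therefore $\|\Phi\|_1\le C$. The measure of the support of $\Phi$ tends to zero, so $\Phi\to0$ weakly in $H^1(\Omega)$ as $N\to\infty$. From (26) and (7),
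$$c\epsilon\le\langle l^N,\Phi\rangle=L(\Phi\rho)-a(u,\Phi\rho)-a(u^N-u,\Phi\rho)\le o(1)+C|u^N-u|_a .$$
This is the required bound. The last assertion of the theorem follows from this bound and Theorem 7. □

## 4. Conclusion and discussion

For the class of problems considered here, the existence of a saddle point and the condition $\tau_s=o(s^{-1/2})$ replace both the summability and the $H^2$ hypotheses of [9, Theorem 8]. Among nonincreasing tolerances, no weaker condition guarantees norm convergence, for any single problem of the class. The gain over the general theory has two sources. The errors are measured in $H^1(\Omega)$, so their traces are smoother than an arbitrary multiplier. In addition, the update (jj) preserves this smoothness in the comparison sequence of Theorem 3.

Suppose, for example, that the auxiliary problems are solved on meshes of size $h_s$ with $H^1$ error $O(h_s^\gamma)$, uniformly in $s$. If the saddle point exists, then $h_s=o(s^{-1/(2\gamma)})$ suffices for norm convergence. Summability would require $\sum h_s^\gamma<\infty$.

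The necessity statements concern the worst errors allowed by the tolerances, and a particular inner solver may behave better. We have not determined the exact condition for convergence of the stresses in two dimensions, where Theorem 7 gives only sufficiency, or in the presence of the proximal term.
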